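\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\low}{\operatorname{low}}
\newcommand{\high}{\operatorname{high}}
\allowdisplaybreaks

\title{Individual Stability in Hedonic Diversity Games:\\ The Threshold Is Three Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{hedonic diversity game with $k$ classes ($k$-HDG)}, each agent ranks coalitions by the fraction of members who come from her own class. \citet{BE20} proved that every $2$-HDG has an individually stable (IS) outcome, and asked what happens for other small values of $k$. We answer this question. For every fixed $k\ge 3$, a $k$-HDG may have no IS outcome, and it is NP-complete to decide whether it has one, even if preferences are strict and one class has only two members. Earlier counterexamples needed $15$ classes. Earlier hardness results needed an unbounded number of classes, or five classes in a more general model. On the positive side, the existence theorem extends to any $k$, provided that at most two classes contain an agent who weakly prefers the fraction $\frac12$ to being alone. Finally, we give a game with $54$ classes and single-peaked preferences (with ties) that has no IS outcome, although all of its classes are singletons except for one of size two.
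\end{abstract}

\section{Introduction}
Biologists and statisticians at a summer school are asked to form project teams. Some participants want a team dominated by their own field, some want to be its only representative, and others are after a particular mix. Anyone may leave her team, but she can enter another one only if none of its members objects. Whatever the participants want, the organizers can propose teams that nobody is both willing and able to leave. Next year the school will also admit physicists. Can the organizers still count on finding such teams?

With two fields, this situation is a \emph{hedonic diversity game}, a model due to \citet{BEI19}, and the organizers are looking for an \emph{individually stable (IS)} outcome. Bredereck et al.\ showed that such an outcome exists when preferences are single-peaked. \citet{BE20} removed this assumption: with two classes, an IS outcome always exists and can be found in polynomial time.

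Boehmer and Elkind also proposed two models with $k$ classes. In a \emph{$k$-HDG}, an agent looks only at the fraction of her own class. In a \emph{$k$-tuple HDG}, she may look at the fractions of all classes. For $k$-tuple HDGs, they showed that IS outcomes can fail to exist when $k\ge3$, and that deciding existence is NP-complete when $k\ge5$. For $k$-HDGs, their negative results come from anonymous games, in which every agent forms a class of her own. This gives a counterexample with $k=63$, later improved to $k=15$ by \citet{BBW23}, and NP-hardness when $k$ equals the number of agents. They asked whether existence is guaranteed for smaller $k$, whether the problem is hard for small $k$ such as $k=3$, and whether the positive result for single-peaked anonymous games carries over to single-peaked $k$-HDGs.

\smallskip
\noindent{\bf Our Contribution\ }
We answer these three questions. Call an agent \emph{tolerant} if she weakly prefers the fraction $\frac12$ to being alone.

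In Section~\ref{sec:few}, we observe that the algorithm of Boehmer and Elkind works for any number of classes, as long as tolerant agents occur in at most two of them. It also works if they occur in exactly three classes, two of which contain equally many.

Our main result (Section~\ref{sec:three}) shows that two cannot be replaced by three in general. For every fixed $k\ge3$, there is a $k$-HDG with no IS outcome, and deciding existence is NP-complete. Both statements hold even if preferences are strict, only three classes contain tolerant agents, and one of these has two members. Thus, for unrestricted preferences, the existence and complexity questions are settled for every $k$. The result also lowers the hardness bound for $k$-tuple HDGs from five classes to three, which is optimal unless $\mathrm{P}=\mathrm{NP}$.

In Section~\ref{sec:sp}, we construct a single-peaked $54$-HDG with no IS outcome. It differs from an anonymous game only in that two agents share a class. This example uses ties, which the definition of Boehmer and Elkind allows.

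\smallskip
\noindent{\bf Related Work\ }
Hedonic games and individual stability go back to \citet{DG80}. For anonymous games, \citet{BJ02} proved existence under single-peaked preferences and gave the $63$-agent counterexample for general preferences, and \citet{Bal04} proved that deciding existence is NP-complete. Besides finding the $15$-agent counterexample, \citet{BBW23} showed that sequences of IS-deviations always terminate in single-peaked anonymous games, even with ties, but can cycle in $2$-HDGs.

\citet{GHKSS23} analyzed the parameterized complexity of Nash and individual stability in $k$-tuple HDGs. Their parameters include the number of classes, the number of preference types, and bounds on the size and number of coalitions. To our knowledge, no counterexample was known for $k$-HDGs with $k<15$, and no hardness result was known for individual stability in $k$-HDGs with fixed $k$.

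\section{Preliminaries}\label{sec:prelim}
A \emph{$k$-HDG} has a set $N$ of $n\ge2$ agents, partitioned into $k$ \emph{classes}. A \emph{coalition} is a subset of $N$. It is \emph{homogeneous} if it lies within one class, and \emph{mixed} otherwise. If agent $i$ belongs to class $R$, her \emph{share} in a coalition $C\ni i$ is $|C\cap R|/|C|$. She compares coalitions by her share, using a weak order $\succeq_i$ on
\[
\Theta_i=\{c/s : 1\le c\le |R|,\ c\le s\le n\}.
\]
In computational problems, these orders are listed explicitly. Preferences are \emph{strict} if no agent is indifferent between two different shares. They are \emph{single-peaked} if every agent $i$ has a peak $\rho_i$ such that $f\succeq_i f'$ whenever $\rho_i\le f<f'$ or $f'<f\le\rho_i$. A game whose classes are all singletons is \emph{anonymous}. In a \emph{$k$-tuple HDG}, agents rank the vectors that record the fractions of all $k$ classes, so every $k$-HDG is a $k$-tuple HDG.

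An \emph{outcome} is a partition $\pi$ of $N$. Agent $i$ has an \emph{IS-deviation} to $C\in\pi\cup\{\varnothing\}$, where $i\notin C$, if she strictly prefers $C\cup\{i\}$ to her current coalition and every member of $C$ weakly prefers $C\cup\{i\}$ to $C$. In this case we also say that $i$ \emph{can join} $C$. An outcome is \emph{individually stable (IS)} if there is no IS-deviation.

Agent $i$ \emph{accepts} a share $f$ if $f\succeq_i1$, and she is \emph{tolerant} if she accepts $\frac12$. An outcome is \emph{individually rational} if all agents accept their shares. Every IS outcome is individually rational. In an individually rational outcome, nobody gains from a move that puts her in a homogeneous coalition.

In a preference list, $\low(S)$ stands for the fractions in $S\cap\Theta_i$, ordered strictly with smaller fractions preferred. Likewise, $\high(S)$ orders them with larger fractions preferred. Our lists end at the share $1$, and all unlisted shares are strictly worse than $1$.

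Our reduction is from the NP-complete problem \textsc{Exact Cover by 3-Sets (X3C)} \citep{GJ79}: given a finite set and a collection of its three-element subsets, decide whether some subcollection partitions the set.

\section{Games With Few Tolerant Classes}\label{sec:few}
We begin with the positive result. The algorithm is that of \citet[Theorem~4.1]{BE20}. We only identify the property of the starting coalition on which it relies.

\begin{theorem}\label{thm:few}
Let $G$ be a $k$-HDG, where $k$ is arbitrary. Suppose that tolerant agents occur in at most two classes, or that they occur in exactly three classes, two of which contain the same number of them. Then $G$ has an IS outcome, and one can be computed in polynomial time.
\end{theorem}
\begin{proof}
In both cases we can form a possibly empty coalition $C_0$, by taking equally many tolerant agents from two classes, so that all tolerant agents outside $C_0$ lie in a single class $R$. Set $C=C_0$ and leave everyone else alone. While some agent outside $C$ can join $C$, move her there. This takes at most $n$ moves.

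No move makes anyone worse off. Hence the final outcome is individually rational, and members of $C_0$ weakly prefer their final shares to $\frac12$. Nobody can join $C$, so an IS-deviation would have to take an agent $i$ to a singleton $\{j\}$, where $j\notin C$ belongs to another class. Since $j$ consents, she is tolerant, so $j\in R$. Since $i$ strictly prefers $\frac12$ to her share, she is tolerant and not in $C_0$, so $i\in R$ as well. This is a contradiction.
\end{proof}

\section{Diversity Games With Three Classes}\label{sec:three}
We now state our main result.

\begin{theorem}\label{thm:main}
For every fixed $k\ge3$, there is a $k$-HDG with no IS outcome, and it is NP-complete to decide whether a given $k$-HDG has an IS outcome. Both statements hold even if preferences are strict, only three classes contain tolerant agents, and one of these classes has two members.
\end{theorem}

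With few classes, the difficulty is that shares do not change under scaling. Coalitions of the same composition can be merged without anyone noticing, and the merged coalition may reject every newcomer. This is what makes Theorem~\ref{thm:few} work, and a counterexample has to rule out all outcomes of this kind.

Our games have red, blue and green agents, and only two agents are blue. When the blue agents are apart, each attracts just enough red agents to become the other's favorite destination. When they are together, one of them wants to leave for a coalition that contains all green agents. The green agents drift into such a coalition unless an exact cover keeps them apart. Their number is prime, so they can tell from their share that they are all together, and at that point they admit a blue agent. To encode sets, we follow \citet[Theorem~3.1]{BE20} and give each set its own fraction and its own group of red agents.

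\begin{proposition}\label{prop:gadget}
Let $q\ge7$ be a prime, let $X=\{6,\dots,q\}$, and let $\mathcal A=\{A_1,\dots,A_m\}$ be a possibly empty collection of subsets of $X$, each of size at least three. In time polynomial in $q$ and $m$, one can construct a $3$-HDG with strict preferences that has an IS outcome if and only if some subcollection of $\mathcal A$ partitions $X$.
\end{proposition}
\begin{proof}
\textbf{Construction:}
Let $n_1,\dots,n_m$ be the $m$ smallest primes larger than $4(q+2)$. By Chebyshev's bounds, they are polynomially bounded in $q$ and $m$. All unlisted shares below are ranked in an arbitrary strict order.

The red class contains $3q+7$ \emph{ordinary} agents, each with the list
\[
\tfrac35\succ\tfrac34\succ\tfrac23\succ\low\bigl((0,\tfrac13]\bigr)\succ\tfrac38\succ\tfrac37\succ\tfrac12\succ1.
\]
For each $j\in\{1,\dots,m\}$, it also contains $n_j-|A_j|$ \emph{special} agents of type $j$, each with the list $1-|A_j|/n_j\succ1$.

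The blue class is $\{b_1,b_2\}$, where
\begin{align*}
b_1&:\ \tfrac25\succ\low\bigl(\{\tfrac1s:s\ge q+2\}\bigr)\succ\tfrac23\succ\tfrac12\succ1,\\
b_2&:\ \tfrac23\succ\low\bigl(\{\tfrac1s:s\ge 5\}\bigr)\succ\tfrac25\succ\tfrac14\succ\tfrac13\succ\tfrac12\succ1.
\end{align*}
Here and below, $s$ ranges over integers. Note that $b_2$ prefers $\frac1{s+1}$ to $\frac1s$ for every $s$.

The green class is $\{g_1,\dots,g_q\}$. Let
\[
T=\{q/s:q<s<2q\},\qquad U=(\tfrac23,1)\setminus T,\qquad S_x=\{|A_j|/n_j:x\in A_j\}\quad(x\in X).
\]
The fractions defining $T$ and $S_x$ are in lowest terms. Those in $T$ exceed $\frac12$, and those in $S_x$ are below $\frac14$. The green lists are
\begin{align*}
g_1,g_2,g_3&:\ \low(T)\succ\high(U)\succ\tfrac23\succ\tfrac58\succ\tfrac47\succ\tfrac25\succ\tfrac12\succ1,\\
g_4&:\ \low(T)\succ\high(U)\succ\tfrac23\succ\tfrac58\succ\tfrac47\succ1,\\
g_5&:\ \low(T)\succ\high(U)\succ\tfrac23\succ\tfrac58\succ1,\\
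g_x\ (x\in X)&:\ \low(T)\succ\high(U)\succ\low(S_x)\succ\tfrac23\succ1.
\end{align*}
We write $P_j$ for the coalition formed by the special agents of type $j$ and the agents $g_x$ with $x\in A_j$. Its size is $n_j$.

\smallskip
\textbf{Correctness:}
$(\Leftarrow)$ Suppose that $\mathcal A'\subseteq\mathcal A$ partitions $X$. Consider the outcome that consists of
\begin{itemize}
\item the coalitions $P_j$ with $A_j\in\mathcal A'$;
\item a coalition $B$ of $b_1$, $b_2$ and one ordinary red agent;
\item a coalition $K$ of $g_1,\dots,g_5$ and three ordinary red agents;
\item a coalition $Z$ of all remaining red agents.
\end{itemize}
This outcome is individually rational, so we only need to consider moves that create a mixed coalition. Such a move changes the share of every member of the target coalition.

The special agents in $P_j$ and agent $b_2$ in $B$ have their favorite shares, so nobody can join these coalitions. A non-red newcomer to $Z$ would give its $3q+3$ ordinary members a share in $(\frac34,1)$, which they do not accept. A non-green newcomer to $K$ would give $g_1$ the share $\frac59$, which she does not accept. Finally, a green newcomer $g_x$ to $K$ would get the share $\frac23$, which is worse for her than her current share in $S_x$. Thus the outcome is IS.

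\smallskip
$(\Rightarrow)$ Let $\pi$ be an IS outcome. We determine its structure in five steps.

\smallskip
\noindent\emph{Step 1: A mixed coalition $C\in\pi$ that contains a special agent of type $j$ equals $P_j$.}

The red share in $C$ is $1-|A_j|/n_j$. This fraction exceeds $\frac34$ and has reduced denominator $n_j$, so the only red agents who accept it are the $n_j-|A_j|$ agents of type $j$. Hence $C$ contains all of them, and $|C|=n_j$. Since $|A_j|\ge3$ and only two agents are blue, $C$ contains $c\ge1$ green agents. Their share $c/n_j$ is below $\frac14$ and is in lowest terms. A green agent accepts it only if $c=|A_j|$ and she is some $g_x$ with $x\in A_j$. So $C=P_j$.

\smallskip
Call a mixed coalition of $\pi$ \emph{regular} if it has no special agents. Its red share is at most $\frac34$, so it has at most three red members for each non-red member. This has two consequences. First, a regular coalition has size at most $4(q+2)$, which is less than every $n_j$, so its green share does not lie in any $S_x$. Second, the regular coalitions together contain at most $3q+6$ red agents. We can therefore fix an ordinary red agent $r$ whose share is $1$.

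\smallskip
\noindent\emph{Step 2: The following statements hold.}
\begin{itemize}
\item[(a)] \emph{Every homogeneous green coalition in $\pi$ is a singleton $\{g_i\}$ with $i\ge4$.}
\item[(b)] \emph{If $b_1$ and $b_2$ are in different coalitions, then both coalitions contain green agents.}
\item[(c)] \emph{If $b_1$ and $b_2$ are in the same coalition, then its size is at most five.}
\end{itemize}

For (a), agent $r$ can join any homogeneous green coalition of size $t\ge2$, as the new shares are $\frac{t}{t+1}\ge\frac23$ for green and $\frac1{t+1}\le\frac13$ for red. She can also join $\{g_i\}$ if $i\le3$.

For (b), suppose that the coalition of $b_i$ consists of $b_i$ and $t\ge0$ red agents. Then $t\le3$. If $i=1$, then $t\le1$, because $b_1$ accepts neither $\frac13$ nor $\frac14$. If $t=0$, or if $i=2$ and $t\le2$, then $r$ can join. Two cases remain.
\begin{itemize}
\item If $i=1$ and $t=1$, then adding $b_2$ changes the blue share from $\frac12$ to $\frac23$ and the red share from $\frac12$ to $\frac13$.
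\item If $i=2$ and $t=3$, then adding $b_1$ changes the blue share from $\frac14$ to $\frac25$ and the red share from $\frac34$ to $\frac35$.
\end{itemize}
In both cases all members gain, and the newcomer trades a share of the form $\frac1s$ for her favorite share. This is an IS-deviation.

For (c), suppose that the common coalition $C$ has size at least six. As $b_1$ accepts $2/|C|$, we have $|C|\ge2q+4$. The coalition is regular, so it must contain green agents, since otherwise its red share would exceed $\frac34$. Their share is at most $q/(2q+4)<\frac12$, and hence equals $\frac25$. Only three green agents accept $\frac25$, so $|C|=5$, a contradiction.

\smallskip
\noindent\emph{Step 3: No coalition of $\pi$ contains all green agents.}

Suppose that $C$ does, and let $s=|C|$. By (a) and Step~1, $C$ is regular. By (b), the blue agents are together. By (c), they are outside $C$, and their share lies in $\{1,\frac23,\frac12,\frac25\}$.

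Agent $g_q$ accepts the share $q/s$, and this share is not in $S_q$, so $q<s<2q$. The red share in $C$ is therefore below $\frac12$. It is neither $\frac38$ nor $\frac37$, because $q/s$ has reduced numerator $q\ge7$ and so differs from $\frac58$ and $\frac47$. Thus the red share is at most $\frac13$, which gives $s\le\frac{3q}{2}$ and $s+1<2q$.

It follows that all members of $C$ would gain from a blue newcomer: the red share would decrease within $(0,\frac13]$, and the green share would decrease within $T$. The newcomer would get the share $\frac1{s+1}$, where $s+1\ge q+2$. Agent $b_1$ prefers this share to $1$, $\frac23$ and $\frac12$, and agent $b_2$ prefers it to $\frac25$. So one of them can join $C$, a contradiction.

\smallskip
\noindent\emph{Step 4: Every regular coalition has green share below $\frac23$.}

Otherwise, let $C$ be a regular coalition with the largest green share $f$, so $f\ge\frac23$. By Step~3, there is a green agent $g\notin C$. We claim that she can join $C$.

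The green share $f'$ in $C\cup\{g\}$ satisfies $f<f'<1$, so $f'\in T\cup U$. No green agent currently has a share in $T$, as that would require all $q$ green agents to be together. A green agent whose current share is in $U$ belongs to a regular coalition, so her share is at most $f$. Hence every green agent strictly prefers $f'$ to her current share.

Any red members of $C$ have share at most $\frac13$ and gain when it decreases. By (c), a coalition with both blue agents has green share at most $\frac35$, so $C$ has at most one blue member. If there is one, her share changes from $\frac1s$ to $\frac1{s+1}$, where $s=|C|\ge3$. This is a gain for $b_2$. It is also a gain for $b_1$, since she accepts $\frac1s$ with $s\ge3$ only if $s\ge q+2$. This proves the claim and contradicts stability.

\smallskip
\noindent\emph{Step 5: Every $g_x$ with $x\in X$ belongs to some $P_j\in\pi$.}

By Step~4, a regular coalition with green members has green share $\frac58$, $\frac47$, $\frac12$ or $\frac25$. These shares are accepted only by the first five, four, three and three green agents, respectively. So such a coalition has one of two forms:
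\begin{itemize}
\item[(I)] it consists of $g_1,\dots,g_c$ and three non-green agents, where $c\in\{3,4,5\}$;
\item[(II)] its green members are among $g_1,g_2,g_3$, and it has either one green member and size two, or two green members and size four or five.
\end{itemize}
By (a) and Step~1, each of $g_1,g_2,g_3$ is in a regular coalition.

Suppose that there is no coalition of form (I). Then $g_4$ is alone. Since three is odd, one of $g_1,g_2,g_3$ is in a mixed pair. Agent $g_4$ could join any pair of a green agent with an ordinary red agent or with $b_2$, as the new shares would be $\frac23$ and $\frac13$. So no such pair exists, and the mixed pair contains $b_1$. By (b), the coalition of $b_2$ also has form (II), and it must have two green members. Its size is not five, since its two red members would not accept $\frac25$. So it consists of $b_2$, one red agent and two green agents. But then $b_1$ can join it: her share and the green share change from $\frac12$ to $\frac25$, the share of $b_2$ changes from $\frac14$ to $\frac25$, and the red share changes from $\frac14$ to $\frac15$. This is a contradiction.

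Hence $\pi$ contains a coalition $K$ of form (I). It is the only regular coalition with green members, so every green agent outside $K$ is alone or in some $P_j$. We have $b_1\notin K$: by (c) she would be the only blue member, and she does not accept $\frac16$, $\frac17$ or $\frac18$, because $q+2\ge9$.

All members of $K$ would gain from a green newcomer. Indeed, the green share would move one step along $\frac12,\frac47,\frac58,\frac23$. If $K$ has three red members, their share would move one step along $\frac12,\frac37,\frac38,\frac13$. Otherwise $K$ contains $b_2$ and two red agents of share at most $\frac13$, and all three gain when their shares decrease.

If $c<5$, then $g_{c+1}$ is alone and can join $K$. So $c=5$. Now any $g_x$ with $x\in X$ who is alone can join $K$ and obtain the share $\frac23$. This completes Step~5.

\smallskip
The coalitions of $\pi$ are disjoint, so by Step~5 the sets $A_j$ with $P_j\in\pi$ partition $X$.
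\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First let $k=3$. For $q=7$ and $\mathcal A=\varnothing$, Proposition~\ref{prop:gadget} gives a game with $28$ red, $2$ blue and $7$ green agents that has no IS outcome.

The decision problem is in NP, since an outcome admits only $O(n^2)$ candidate deviations. For hardness, take an \textsc{X3C} instance with ground set $Y$ and collection $\mathcal C$. Let $q$ be the smallest prime with $q\ge|Y|+8$, and identify $Y$ with a subset of $X=\{6,\dots,q\}$. Then $|X\setminus Y|\ge3$. The collection $\mathcal A=\mathcal C\cup\{X\setminus Y\}$ contains a partition of $X$ if and only if $\mathcal C$ contains a partition of $Y$. So Proposition~\ref{prop:gadget} provides a polynomial-time reduction.

For $k>3$, add $k-3$ agents, each in a new class, whose strict preferences rank the share $1$ first. In an individually rational outcome these agents are alone, do not want to move, and admit nobody. Thus they do not affect the existence of IS outcomes. They are not tolerant, and the blue class has two members, so all stated restrictions hold.
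\end{proof}

The three classes of the $37$-agent counterexample contain $28$, $2$ and $3$ tolerant agents. By Theorem~\ref{thm:few}, these three numbers must be positive and pairwise distinct in every counterexample with three classes.

For fixed $k$, the preferences in a $k$-HDG can be rewritten as preferences over vectors of fractions in polynomial time. Hence we also obtain the following result, which \citet[Theorem~5.4]{BE20} proved for $k\ge5$.

\begin{corollary}
For every fixed $k\ge3$, it is NP-complete to decide whether a given $k$-tuple HDG has an IS outcome.
\end{corollary}

\section{Single-Peaked Preferences}\label{sec:sp}
The preferences in Section~\ref{sec:three} are not single-peaked. If all classes are singletons, single-peakedness guarantees an IS outcome \citep{BJ02}, even in the presence of ties \citep[Theorem~3.4]{BBW23}. We show that, when ties are allowed, one class of size two is enough to destroy this guarantee. The layout of our example, with two agents moving between a large group and a small one, is borrowed from the $15$-agent game of \citet{BBW23}, whose preferences are not single-peaked in the natural order.

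\begin{theorem}\label{thm:sp}
There is a $54$-HDG with single-peaked weak orders that has no IS outcome. One of its classes has two members, and all other classes are singletons.
\end{theorem}
\begin{proof}
\textbf{Construction:}
The agents are $u$, $w$, $a$, $p_1$, $p_2$, $p_3$ and a set $D$ of $49$ further agents. Agents $u$ and $w$ form a class, and each of the other $53$ agents forms a class of her own. The preferences are
\begin{align*}
d\in D&:\ \low\bigl((0,1]\bigr),\\
p_1,p_2,p_3&:\ \low\bigl([\tfrac15,1]\bigr),\\
w&:\ \low\bigl([\tfrac2{51},1]\bigr),\\
a&:\ \tfrac12\succ\tfrac13\sim\tfrac14\sim\tfrac15\succ1,\\
u&:\ \tfrac15\succ\bigl(\text{all shares below }\tfrac15\text{, tied}\bigr)\succ\low\bigl((\tfrac15,1]\bigr).
\end{align*}
All unlisted shares are tied at the bottom. Each of these orders is single-peaked, with its peak at the first entry. For $a$, recall that $\Theta_a$ contains only fractions of the form $\frac1s$.

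\smallskip
\textbf{Correctness:}
Suppose that $\pi$ is IS. By individual rationality, the coalitions of $a,p_1,p_2,p_3$ have size at most five.

We first show that $D$ lies within one coalition. Suppose not. Call a coalition of $\pi$ \emph{open} if none of its members would object to one more agent from $D$. A coalition that is not open is of one of the following kinds:
\begin{itemize}
\item[(i)] it contains one of $a,p_1,p_2,p_3$;
\item[(ii)] it gives $u$ the share $\frac15$, so it has size five without $w$ or size ten with $w$;
\item[(iii)] it consists of $w$ and $24$ agents from $D$.
\end{itemize}
Indeed, agents in $D$ never object, and $u$ objects only at her peak. Agent $w$ objects only at size $25$ without $u$, or at size $51$ with $u$, and in the latter case her coalition would contain all of $D$.

At most one open coalition meets $D$. If there were two, an agent from $D$ could move from one of them to the other, choosing a target that is at least as large. We now count the agents from $D$ in the other coalitions.
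\begin{itemize}
\item If there is no coalition of kind (iii), then those of kinds (i) and (ii) have size at most ten and contain at most $4\cdot4+8=24$ agents from $D$. So an open coalition $O$ contains at least $25$ agents from $D$.
\item If there is a coalition of kind (iii), then those of kinds (i) and (ii) have size at most five and contain at most $5\cdot4=20$ agents from $D$. So an open coalition $O$ contains at least $49-24-20=5$ agents from $D$.
\end{itemize}
In both cases $O$ is at least as large as every coalition of kind (i) or (ii). An agent of $D\setminus O$ in such a coalition could therefore join $O$. As $D\not\subseteq O$, it follows that a coalition of kind (iii) exists and that $O$ contains the other $25$ agents from $D$. But then an agent from $D$ can leave $w$ and join $O$, a contradiction.

So some $L\in\pi$ satisfies $D\subseteq L\subseteq D\cup\{u,w\}$. We have $L\ne D\cup\{w\}$, because $w$ does not accept $\frac1{50}$. We also have $L\ne D\cup\{u\}$: otherwise $w$ could join $L$ and reach her peak, since $u$ is indifferent between $\frac1{50}$ and $\frac2{51}$. Two cases remain.

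Suppose that $L=D$. Since $u$ cannot join $L$, her share is at most $\frac15$. Only six agents are outside $L$, so her coalition is $\{u,a,p_1,p_2,p_3\}$ and $w$ is alone. Then $a$ can join $\{w\}$, a contradiction.

Suppose that $L=D\cup\{u,w\}$. The coalition $C$ of $a$ is then a subset of $\{a,p_1,p_2,p_3\}$.
\begin{itemize}
\item If $|C|=1$, then $a$ can join the coalition of $p_1$.
\item If $|C|=2$, consider the two agents $p_i$ outside $C$. If they are apart, one can join the other. If they are together, the partner of $a$ can join them.
\item If $|C|=3$, then the remaining $p_i$ can join $C$.
\item If $|C|=4$, then $u$ can join $C$ and reach her peak.
\end{itemize}
Each possibility contradicts stability, so the game has no IS outcome.
\end{proof}

\section{Conclusions}
For unrestricted preferences, two is the largest number of classes for which IS outcomes are guaranteed, even when agents care only about the fraction of their own class. For every fixed number of classes from three on, deciding existence is NP-complete, both for $k$-HDGs and for $k$-tuple HDGs.

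Several questions remain. Our single-peaked example needs many classes and relies on ties. We do not know the least number of classes for which such an example exists, or whether one exists with strict single-peaked preferences. We also leave open the complexity of deciding existence in single-peaked $k$-HDGs. Finally, our reduction uses a class of two agents, and it would be interesting to know whether the three-class problem stays hard when one class is a single agent.

\end{document}
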